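# A PRIORI TOURS WHEN THE PROBABILITY OF PRESENCE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

A tour through $n$ points is fixed in advance, and a random subset of the points is then visited in the order of the tour. Suppose that subsets of equal size are equally likely, but that nothing is known about the distribution of the size. By what factor must one tour exceed, in expected length, the best tour designed for the true distribution? For directed distances satisfying the triangle inequality, we show that the worst-case answer is $\Theta((n/\log n)^{2/5})$. If the points are present independently with a common probability, known to be one of $q$ given values with $2\le q\le\log_2 n$, the answer is $\Theta((n/q)^{(2q-2)/(5q-4)})$. Thus two candidate values can already cost a factor of order $n^{1/3}$. For symmetric metrics, in contrast, we deduce from a theorem of Goel and Post that a constant factor suffices. The bounds concern the existence of tours, regardless of computing time.

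---

In the Probabilistic Traveling Salesman Problem (PTSP) of Jaillet (1988), one chooses a tour through all potential customers and, each day, skips those who are absent. The objective is the expected distance traveled. For symmetric metrics and independent customers with known probabilities, constant-factor approximations are available (Shmoys and Talwar 2008, Blauth, Neuwohner, Puhlmann and Vygen 2023). For asymmetric distances, Christalla, Puhlmann and Traub (2025) obtain a polylogarithmic approximation in quasi-polynomial time.

An a priori tour is meant to be kept for a long time, and it may well outlive the probabilities for which it was designed. A delivery route serves both the slack season and the peak. A fixed sequence of jobs on a machine, where changeover costs are usually asymmetric, is used whether orders are scarce or plentiful. One would like a single tour that is good at every level of demand.

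Jaillet's model suits this question, because it allows any *node-invariant* law: the number of customers has an arbitrary distribution, and their identities are then uniformly random. His Theorem 3 shows that a shortest tour is guaranteed to be optimal for all these laws only on graphs with at most five nodes. We ask instead how close *some* tour can come to being optimal for all of them. Call the ratio of a tour's expected length to that of the optimal a priori tour its *regret*.

We determine the best worst-case regret, up to constant factors, under the triangle inequality. It is $\Theta((n/\log n)^{2/5})$. We also show how this price builds up with the planner's uncertainty. When customers are present independently with a common probability $p$, and there are two, three or four candidates for $p$, it has order $n^{1/3}$, $n^{4/11}$ or $n^{3/8}$, respectively. When one knows only that $p\ge p_{\min}$, planning for $p=p_{\min}^{1/3}$ gives regret $O(p_{\min}^{-2/3})$, and no better bound in terms of $p_{\min}$ is possible.

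The closest earlier result is Theorem 2 of Jaillet (1988). It bounds the regret of a shortest tour by $1/p$, provided that some node is always present or $n$ is prime. Since every tour has regret $O(1+np)$, this gives $O(\sqrt n)$ for unknown $p$. We know of no better earlier upper bound for directed distances, and of no lower bound that grows with $n$. Christalla, Puhlmann and Traub show that the gap between an optimal a priori tour and daily *reoptimization* lies between $\Omega(n^{1/4}/\log n)$ and $O(\sqrt n)$. That gap measures the value of knowing the day's customers, whereas regret measures the value of knowing their law. For symmetric metrics and arbitrary unknown laws, logarithmic bounds are given by Schalekamp and Shmoys (2008) and Gorodezky, Kleinberg, Shmoys and Spencer (2010). Finally, Goel and Post (2010) construct one tree in an undirected network that is nearly optimal for every concave cost. We use their theorem for the symmetric case.

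Section 1 fixes the notation, and Section 2 compares the expected lengths of a tour under different laws. Section 3 presents graphs on which every tour has large regret. Section 4 constructs tours that match this lower bound, and then treats intervals of probabilities and symmetric distances. Section 5 lists some remaining questions.

## 1. Notation and Assumptions

Let $N$ be a set of $n\ge3$ nodes. The distance $d$ is nonnegative, is not identically zero, and satisfies

$$d(x,x)=0,\qquad d(x,z)\le d(x,y)+d(y,z).$$

Symmetry is assumed only in Theorem 4. Nodes that are always present (Jaillet's black nodes) are treated in a comment after Theorem 2.

A tour is a cyclic order $t=(x_0,\dots,x_{n-1})$, with indices taken modulo $n$. For $S\subseteq N$, let $L_t(S)$ be the length of the tour that $t$ induces on $S$, which is zero if $|S|\le1$. By the triangle inequality, $L_t(S)$ is nondecreasing in $S$. We write:

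- $\ell_k(t)$ for the mean of $L_t(S)$ over all $k$-element sets $S$;
- $E_p(t)$ for the mean of $L_t(S)$ under the *Bernoulli law*, in which each node is present independently with probability $p\in(0,1]$;
- $f(p)=\min_tE_p(t)$;
- $D_t(j)=\sum_i d(x_i,x_{i+j})$, which is Jaillet's $L^{(j-1)}_{0,t}$.

Under a node-invariant law, with $K=|S|$, the expected length of $t$ is $\sum_kP(K=k)\ell_k(t)$. We consider only laws with $P(K\ge2)>0$, so that this is positive. The *regret* of $t$ is its expected length divided by the minimum expected length of a tour.

**The Price of an Unknown Law.** We study the two quantities

$$\rho(n)=\sup_d\ \min_t\ \sup_{P\text{ node-invariant}}(\text{regret of }t\text{ under }P),$$

$$\rho(n,q)=\sup_{d,\ Q}\ \min_t\ \max_{p\in Q}\frac{E_p(t)}{f(p)},$$

where $Q$ ranges over the nonempty subsets of $(0,1]$ with at most $q$ elements. For $q\ge2$ put

$$\gamma_q=\frac{2q-2}{5q-4},\qquad\text{so that}\qquad\frac1{\gamma_q}=\frac52+\frac1{2q-2},\qquad\frac13\le\gamma_q<\frac25. \tag{1}$$

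Logarithms are to base 2. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute; in particular, they do not depend on $q$.

## 2. The Expected Length of a Tour Under Different Laws

We start from two facts of Jaillet (1988):

$$E_p(t)=p^2\sum_{j=1}^{n-1}(1-p)^{j-1}D_t(j),\qquad D_t(i+j)\le D_t(i)+D_t(j). \tag{2}$$

The first holds because an arc is used exactly when its ends are present and the nodes between them are absent. The second is the triangle inequality.

**Lemma 1.** *Every tour $t$ has the following properties.*

(i) *If $p\le p'$, then $E_p(t)\le E_{p'}(t)\le(p'/p)^2E_p(t)$. The same inequalities hold for $f$.*

(ii) *For integers $1\le k\le n$, $\ \sum_{j=1}^kD_t(j)\le3k^2E_{1/k}(t)$ and $D_t(k)\le6kE_{1/k}(t)$.*

(iii) *$E_p(t)\le(2+np)f(p)$.*

(iv) *For integers $2\le k\le n$, $\ \ell_k(t)/2\le E_{k/n}(t)\le3\ell_k(t)$.*

**Proof.** (i) The first inequality follows from the monotonicity of $L_t$, and the second from (2). Both survive minimization over $t$.

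(ii) For $1\le j\le k$ we have $(1-1/k)^{j-1}\ge1/3$, so (2) gives the first bound. Summing $D_t(k)\le D_t(j)+D_t(k-j)$ over $0\le j\le k$ gives the second.

(iii) Let $u$ be optimal for $p$. No distance within $S$ exceeds $L_u(S)$, so $L_t(S)\le|S|L_u(S)$. Given that a specified arc is used by $u$, the expectation of $|S|$ is at most $2+np$. Now sum over the arcs.

(iv) A binomial variable with integer mean $k$ has median $k$ (Kaas and Buhrman 1980). Since $\ell_j(t)$ is nondecreasing in $j$, the lower bound follows.

Given $K=j$, an arc is used with probability $j(j-1)/(n(n-1))$ times the probability that the other $j-2$ present nodes avoid the nodes between its ends. Hence $\ell_j(t)/(j(j-1))$ is nonincreasing for $j\ge2$, and for all $j$,

$$\ell_j(t)\le\Big(1+\frac{j(j-1)}{k(k-1)}\Big)\ell_k(t).$$

The upper bound follows from $E[K(K-1)]\le k^2$. ∎

The comparison between $E_{1/k}$ and $\sum_{j\le k}D_t(j)$ in (ii) also underlies the Hop-ATSP of Christalla, Puhlmann and Traub.

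**Lemma 2.**

(i) *If $n\le n'\le2n$, then $\rho(n,q)\le4\rho(n',q)$.*

(ii) *If $q=\lfloor\log n\rfloor$, then $\rho(n,q)\le\rho(n)\le24\rho(n,q)$.*

**Proof.** (i) Duplicate $n'-n$ of the nodes, with each copy at distance zero to and from its original. Placing copies next to their originals shows that the new optimum at $p$ is at most $f(\min\{1,2p\})\le4f(p)$. Deleting the copies from a tour of the new graph does not increase its expected length.

(ii) The first inequality is clear. Let $t$ have regret at most $R$ on $Q=\{1,1/2,\dots,2^{1-q}\}$. For $2\le k\le n$, choose $p\in Q$ with $k/n\le p\le2k/n$. By Lemma 1, every tour $u$ satisfies

$$\ell_k(t)\le2E_p(t)\le2Rf(p)\le8Rf(k/n)\le24R\,\ell_k(u).$$

Now average over the distribution of $K$. ∎

By Lemma 2(i), it suffices to prove our bounds on $\rho(n,q)$ when $n$ is a power of two. Since $1\le\rho(n,q)\le n+2$, we may also assume that $n$ exceeds a large absolute constant.

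## 3. Graphs on Which No Tour Suits Every Probability

Let $2\le r\le g$ be powers of two. Arrange $n=rg$ nodes in layers $1,\dots,g$ of $r$ nodes each. For $x\ne y$ let

$$d(x,y)=\begin{cases}0&\text{if $y$ is in a higher layer than $x$,}\\ r/g&\text{if $y$ is in the same layer as $x$,}\\ 1&\text{if $y$ is in a lower layer than $x$.}\end{cases}$$

A path that ends in a lower layer contains a descending arc. A path that ends in its starting layer contains a descending or a level arc. So the triangle inequality holds. This graph is related to the grid instances and ordered instances of Christalla, Puhlmann and Traub, who consider one probability at a time.

When all nodes are present, a good tour climbs at almost every step. When few are present, a good tour climbs slowly, so that it seldom has to return to the bottom. We show that a tour cannot pass from one speed to the other without many descents at intermediate scales.

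**Lemma 3.** *Let $q\ge2$, and suppose that $\Gamma=r^{1/(2q-2)}\ge2^{1/8}$. Put $k_i=g\Gamma^{1-2i}$ for $1\le i\le q-1$, and $Q=\{1,1/k_1,\dots,1/k_{q-1}\}$. If a tour of the layered graph has regret at most $R$ at every $p\in Q$, then*

$$R=\Omega\Big(\frac{r}{1+q\Gamma r^{5/2}/n}\Big).$$

**Proof.** *a. The optima.* Let $w\le r$ be a power of two. Consider a tour that sweeps upward through the layers $w$ times, taking $r/w$ nodes from each layer in each sweep. The arcs that leave the last present node of a sweep cost at most $w$ in total. Every other arc of positive length joins two nodes of the same layer and sweep. The expected length is therefore at most

$$w+\frac rg\,p^2gw\binom{r/w}2\le w+\frac{p^2r^3}{2w},$$

and it is at most $r$ when $w=r$. Take for $w$ the largest power of two not exceeding $\min\{r,\max\{1,pr^{3/2}\}\}$. This gives

$$f(1)\le r,\qquad f(p)\le2+2pr^{3/2}. \tag{3}$$

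*b. An inequality for all tours.* Let $h_i$ be the layer of the $i$th node of $t$, and let $\phi(a)=\min\{1,\max\{0,a\}\}$. Define the speed of $t$ at scale $k$ by

$$V(k)=\frac1n\sum_i\phi\Big(\frac{h_{i+k}-h_i}k\Big).$$

Each arc of $t$ that does not climb costs at least $r/g$, so $V(1)\ge1-E_1(t)/r^2$. There are only $g$ layers, so $V(2g)\le1/2$.

For all real $a$ and $b$,

$$2\phi\Big(\frac{a+b}2\Big)\ge\phi(a)+\phi(b)-\mathbf 1_{a<0}-\mathbf 1_{b<0}.$$

If $a,b\ge0$, this is the concavity of $\phi$ on $[0,\infty)$. Otherwise the right side is nonpositive. Apply the inequality to $a=(h_{i+k}-h_i)/k$ and $b=(h_{i+2k}-h_{i+k})/k$, and sum over $i$. At most $D_t(k)$ indices have $h_{i+k}<h_i$, so

$$V(2k)\ge V(k)-D_t(k)/n.$$

Summing over powers of two and using Lemma 1(ii), we obtain

$$\frac12\le\frac{E_1(t)}{r^2}+\frac6n\sum_{k=1,2,4,\dots,g}kE_{1/k}(t). \tag{4}$$

*c. Comparison.* By (3), $E_1(t)\le Rr$. Hence the terms with $k\le g/r$ contribute at most $2gR$ to the sum in (4).

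The intervals $[k_i/\Gamma,k_i\Gamma]$ cover $[g/r,g]$. By Lemma 1(i),

$$kE_{1/k}(t)\le\max\{k/k_i,\,k_i/k\}\;k_iE_{1/k_i}(t).$$

The powers of two in the $i$th interval thus contribute at most

$$4\Gamma k_iE_{1/k_i}(t)\le8R\Gamma(k_i+r^{3/2}).$$

Moreover, $\Gamma\sum_ik_i\le g/(1-\Gamma^{-2})\le7g$. Substituting in (4) gives

$$\frac12\le\frac Rr\Big(349+48\,\frac{q\Gamma r^{5/2}}n\Big).\qquad∎$$

**Theorem 1.** *For $2\le q\le\log n$, we have $\rho(n,q)=\Omega((n/q)^{\gamma_q})$.*

**Proof.** Let $n$ be a large power of two. Let $r$ be the largest power of two not exceeding $(n/q)^{\gamma_q}$, and let $g=n/r$. Then $n^{1/4}\le r\le\sqrt n$, so $r\le g$ and $\Gamma\ge n^{1/(8q)}\ge2^{1/8}$. By (1), $q\Gamma r^{5/2}=qr^{1/\gamma_q}\le n$. Lemma 3 now gives $R=\Omega(r)$. ∎

**Comments**

1. Choosing the tour at random does not help. Inequality (4) and Lemma 1(i) are linear in the numbers $E_p(t)$, so the proof applies to their averages over any distribution of tours.
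2. Zero distances are inessential. Adding a sufficiently small constant to every arc changes the finitely many regrets involved by an arbitrarily small amount.

## 4. Tours That Are Good for Many Probabilities

We combine two tours. One is designed for very sparse demand, and serves to divide the nodes into blocks. The other orders the nodes inside each block. Each block is then cut into $w$ pieces, and the final tour sweeps through the blocks $w$ times.

Relative to the optimum, pieces of $b$ nodes do the most harm when $pb$ is close to 1. We therefore mix pieces of different sizes, chosen to avoid the candidate probabilities.

### 4.1. Analysis of the Construction

#### a. The Order Inside the Blocks

We need an order whose restrictions to arbitrary subsets can be controlled. A *$(\Lambda,H,C)$-certificate* for a tour $s$ consists of nonnegative weights on the arcs of $s$, nonnegative weights $\eta(x)$ on nodes, and nonnegative weights $c(x,y)$ on ordered pairs. Their totals must be at most $\Lambda$, $H$ and $C$, respectively, and they must satisfy

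$$d(x,y)\le\lambda(x,y)+\eta(x)+\eta(y)+c(x,y)\qquad(x\ne y), \tag{5}$$

where $\lambda(x,y)$ is the total arc weight along $s$ from $x$ to $y$. Applying (5) to the arcs used on a given day shows that

$$E_p(s)\le\Lambda+2pH+p^2C. \tag{6}$$

**Lemma 4.** *For every $\pi\in[2/n,1]$ and every integer $v\ge1$, some tour has a certificate with*

$$\Lambda=4vf(\pi),\qquad H=\frac{8f(\pi)}\pi,\qquad C=\frac{4f(\pi)}{v\pi^2}.$$

**Proof.** Let $u$ be optimal for $\pi$, and let $W$ be the closed walk that goes around $u$ exactly $v$ times. Independently for each node, select one of its $v$ visits uniformly at random. The selected visits define the tour $s$. Write $W[x,y]$ for the part of $W$ from the selected visit of $x$ to that of $y$, ends included.

Independently, draw a set $Z$ from the Bernoulli law with parameter $\pi$. Let $x^+$ be the first node of $Z$ at or after $x$ on $u$, and $x^-$ the last at or before $x$. Define the weights as follows.

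- A step of $W$ that leaves a node $z\in Z$ has weight $d(z,z')$, where $z'$ is the next node of $Z$ on $W$. Other steps have weight zero. An arc of $s$ receives the total weight of the steps it spans.
- Put $\eta(x)=d(x^-,x)+d(x,x^+)$, or $\eta(x)=0$ if $Z$ is empty.
- Put $c(x,y)=d(x,y)$ if $W[x,y]$ has fewer than $n$ steps and no interior node in $Z$. Otherwise put $c(x,y)=0$.

Suppose that $Z\ne\varnothing$. If $W[x,y]$ meets $Z$, then (5) follows by going from $x$ to $x^+$, through the successive nodes of $Z$ on $W[x,y]$ to $y^-$, and on to $y$. If it does not meet $Z$, then it has fewer than $n$ steps, and $c(x,y)=d(x,y)$. So (5) holds in both cases.

The expected total arc weight is $vf(\pi)$. By (2), the expected total of $\eta$ is at most

$$2\sum_j\pi(1-\pi)^{j-1}D_u(j)=2f(\pi)/\pi.$$

The walk $W[x,y]$ has fewer than $n$ steps with probability $1/v$. Hence the expected total of $c$ is

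$$\frac1v\sum_j(1-\pi)^{j-1}D_u(j)=\frac{f(\pi)}{v\pi^2}.$$

Each of the three totals exceeds four times its mean with probability at most $1/4$. Also $P(Z=\varnothing)\le e^{-2}<1/4$. Some outcome avoids all four events. ∎

#### b. The Blocks

**Lemma 5.** *Let $w$ divide $n$, and let $n_1,\dots,n_A$ be positive multiples of $n/w$ with sum $n$. There are a partition of $N$ into blocks $B_a$ of sizes $n_a$, and nodes $z_1,\dots,z_A,z_{A+1}=z_1$, with the following property. For $x\in B_a$ put $\delta(x)=d(z_a,x)+d(x,z_{a+1})$, and let $\mu_a$ be the mean of $\delta$ on $B_a$. Then*

$$\sum_a\mu_a\le18f(w/n).$$

**Proof.** Put $k=n/w$ and $F=f(1/k)$, and let $u$ be optimal for $1/k$. Starting at a uniformly random node, cut $u$ into consecutive blocks of the given sizes. Let $z_a$ be the first node of $B_a$. Then

$$E[\mu_a]\le\frac2{n\,n_a}\sum_{j=1}^{n_a}D_u(j).$$

Write $j=ik+j'$ with $1\le j'\le k$. By (2), $D_u(j)\le iD_u(k)+D_u(j')$. Lemma 1(ii) therefore bounds the mean of $D_u(j)$ over $1\le j\le n_a$ by

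$$(n_a/k)\,6kF+3kF\le9n_aF.$$

Thus $E[\mu_a]\le18Fn_a/n$, and some starting node gives the result. ∎

#### c. The Sweeps

**Lemma 6.** *In Lemma 5, suppose that each $n_a$ is also a multiple of $w$. Suppose that some tour $s$ has a $(\Lambda,H,C)$-certificate. Then there is a tour $t$ such that, for all $p$,*

$$E_p(t)\le126\,wf(w/n)+\Lambda M(p)+2pH+p^2C, \tag{7}$$

*where $M(p)=\sum_a\min\{1,(pn_a/w)^2\}$.*

**Proof.** Take the blocks of Lemma 5. We first choose where to cut a block $B_a$. List it cyclically in the order of $s$ as $x_0,\dots,x_{n_a-1}$, put $b=n_a/w$, and define

$$\psi(j)=\sum_{i=0}^{w-1}\delta(x_{j+ib}).$$

This sequence is nonnegative, has period $b$, and has mean $w\mu_a$. We claim that some position $\theta$ satisfies

$$\frac1l\sum_{j=0}^{l-1}\psi(\theta+j)\le3w\mu_a,\qquad\frac1l\sum_{j=0}^{l-1}\psi(\theta-1-j)\le3w\mu_a\qquad\text{for all }l\ge1. \tag{8}$$

This is the classical one-sided maximal inequality, applied in each direction. Scan the sequence from left to right, and at each position violating the first condition, jump over a shortest interval that witnesses the violation. These intervals are disjoint, have bounded length, contain all the violating positions, and have means exceeding $3w\mu_a$. So at most one third of the positions violate the first condition. The same holds for the second, which proves the claim.

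Starting at $\theta$, cut $B_a$ into $w$ consecutive pieces of $b$ nodes. The tour $t$ visits the first pieces of $B_1,\dots,B_A$, then their second pieces, and so on. It does not depend on $p$.

Given the present nodes, form a closed walk as follows. For each piece in turn, say a piece of $B_a$, go from $z_a$ through its present nodes to $z_{a+1}$. This walk is at least as long as the tour induced by $t$. It has three kinds of arcs.

1. *Arcs for empty pieces.* Each has length $d(z_a,z_{a+1})\le\mu_a$. They contribute at most $w\mu_a$ for the block $B_a$.

2. *Arcs entering or leaving nonempty pieces.* The entering arcs for $B_a$ have expected total length at most $\sum_{j<b}p(1-p)^j\psi(\theta+j)$. The coefficients are nonincreasing and sum to at most 1. Summation by parts and (8) bound the total by $3w\mu_a$. The same bound holds for the leaving arcs.

3. *Arcs between consecutive present nodes of a piece.* Apply (5). Over all pieces, the $\eta$ terms contribute at most $2pH$ in expectation, and the $c$ terms at most $p^2C$. The $\lambda$ terms of a piece sum to at most the weight of the part of $s$ that it spans. They vanish unless at least two nodes of the piece are present, an event of probability at most $\min\{1,(pb)^2\}$. The pieces of one block span disjoint parts of $s$. Hence the $\lambda$ terms contribute at most $\Lambda M(p)$ altogether.

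The first two kinds contribute at most $7w\sum_a\mu_a\le126\,wf(w/n)$, and (7) follows. ∎

#### d. The Block Sizes

The last ingredient is a counting lemma, proved in the Appendix.

**Lemma 7.** *Let $q\ge2$, and let $q'$ be the power of two with $q\le q'<2q$. Let $w$ be a power of two with $\log(w/q')\ge q/4$. For any set $Y$ of at most $q-1$ positive numbers, there are powers of two $\alpha_1,\dots,\alpha_{q'}\in[q',w]$, not necessarily distinct, such that*

$$\sum_{j=1}^{q'}\min\{\alpha_j/y,\ y/\alpha_j\}\le128\,w^{-1/(2q-2)}\qquad\text{for all }y\in Y.$$

### 4.2. The Best Possible Regret

**Theorem 2.** *For directed distances satisfying the triangle inequality,*

$$\rho(n,q)=\Theta\big((n/q)^{(2q-2)/(5q-4)}\big)\quad(2\le q\le\log n),\qquad\rho(n)=\Theta\big((n/\log n)^{2/5}\big).$$

**Proof.** If $q=\lfloor\log n\rfloor$, then $\gamma_q=2/5-O(1/\log n)$. So the second statement follows from the first and Lemma 2(ii). By Theorem 1, only the upper bound on $\rho(n,q)$ remains.

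Let $n$ be a large power of two, and let $w$ be the least power of two with $w\ge(n/q)^{\gamma_q}$. By (1), with $q'$ as in Lemma 7,

$$w^2\le n,\qquad w/q'\ge n^{1/4}\ge2^{q/4},\qquad n\le q\,w^{5/2+1/(2q-2)}. \tag{9}$$

Given $d$ and $Q$, we construct a tour with regret $O(w)$ on $Q$. By Lemma 1(iii), every tour achieves this at the probabilities below $w/n$. Discard them, and assume that $Q$ is still nonempty.

*a. Choice of the certificate.* Let $p_1=\max Q$ and $G=f(p_1)/p_1^2$. By Lemma 1(i),

$$p^2G\le f(p)\qquad(p\in Q). \tag{10}$$

For $p\in Q$ define

$$v(p)=\Big\lceil\frac{f(p)}{p^2wG}\Big\rceil.$$

Choose $\pi\in Q$ to minimize $v(\pi)f(\pi)$, and let $T$ be the minimum. Since $v(p_1)=1$, we have $T\le f(p_1)\le G$. Also $f(\pi)/(v(\pi)\pi^2)\le wG$, and therefore $(f(\pi)/\pi)^2\le TwG$. Lemma 4, with $v=v(\pi)$, gives a certificate with

$$\Lambda=4T,\qquad H\le8\sqrt{TwG},\qquad C\le4wG. \tag{11}$$

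Call $p\in Q$ *critical* if $f(p)<T$. Since $p_1$ is not critical, there are at most $q-1$ critical values. For such a value, $f(p)<T\le v(p)f(p)$, so $v(p)\ge2$. It follows that $v(p)\le2f(p)/(p^2wG)$, and hence $T\le2f(p)^2/(p^2wG)$. That is,

$$f(p)\ge p\sqrt{TwG/2}\ge pT\sqrt{w/2}\qquad(p\text{ critical}). \tag{12}$$

*b. Choice of the blocks.* Apply Lemma 7 to $Y=\{pn/w:p\text{ critical}\}$. For each $j$, take $\alpha_j/q'$ blocks of size $n/\alpha_j$. These sizes sum to $n$. They are powers of two and are at least $n/w\ge w$, so they are multiples of both $n/w$ and $w$. Let $t$ be the tour of Lemma 6.

There are at most $w$ blocks, so $M(p)\le w$ for every $p$. If $p$ is critical and $y=pn/w$, then Lemma 7 and (9) give

$$M(p)=\frac y{q'}\sum_j\min\{\alpha_j/y,\ y/\alpha_j\}\le\frac{128\,pn}{q\,w^{1+1/(2q-2)}}\le128\,p\,w^{3/2}. \tag{13}$$

*c. The four terms of (7).* Fix $p\in Q$.

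1. Since $p\ge w/n$, we have $wf(w/n)\le wf(p)$.
2. If $p$ is not critical, then $\Lambda M(p)\le4Tw\le4wf(p)$. If it is critical, (13) and (12) give $\Lambda M(p)=O(pTw^{3/2})=O(wf(p))$.
3. If $p$ is not critical, (10) and (11) give $pH\le8\sqrt w\,f(p)$. If it is critical, (11) and (12) give $pH=O(f(p))$.
4. By (10) and (11), $p^2C\le4wf(p)$.

Thus $E_p(t)=O(w)f(p)$ for every $p\in Q$. ∎

**Comments**

1. The tour obtained for $\rho(n)$ satisfies $\ell_k(t)=O((n/\log n)^{2/5})\min_u\ell_k(u)$ for every $k$, by the proof of Lemma 2(ii). Its guarantee therefore holds even against a planner who is told the number of customers each day.

2. The theorem remains true if any number of always-present nodes is added to the $n$ random ones.

   For the upper bound, visit the added nodes first, in the order of a shortest tour through them, and then follow $t$. This costs at most $L_t(S)$, plus that shortest tour, plus two arcs between present nodes. Each of the last three terms is at most the length of any tour through the present nodes. So the regret bound increases by at most 3.

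   For the lower bound, make the added nodes copies of one node of the layered graph. No tour becomes shorter, and the optima grow by at most 2. The proof uses the optima only through the upper bounds (3), which at most double.

We next suppose that the probability is known up to a factor $\kappa$. A simple rule then has the best possible guarantee in terms of $\kappa$.

**Theorem 3.** *Let $d$ satisfy the triangle inequality, and let $\kappa\ge1$ and $0<p_0\le1$. Any optimal tour for the probability $p_0\kappa^{-1/3}$ has regret at most $28\kappa^{2/3}$ at every $p\in[p_0/\kappa,p_0]$. Conversely, for every $\kappa$ there is such a distance $d$ for which every tour has regret $\Omega(\kappa^{2/3})$ at some $p\in[1/\kappa,1]$.*

**Proof.** Let $t$ be optimal for $p^*=p_0\kappa^{-1/3}$. If $p^*\le p\le p_0$, Lemma 1(i) gives

$$E_p(t)\le\kappa^{2/3}f(p^*)\le\kappa^{2/3}f(p).$$

Now let $p_0/\kappa\le p\le p^*$. If $p<2/n$, the regret is at most 4 by Lemma 1(iii). Otherwise, apply Lemma 4 with $\pi=p$ and $v=\lceil p^*/p\rceil$, and evaluate (6) at $p^*$. This gives

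$$E_p(t)\le f(p^*)\le(8+16+4)\,\frac{p^*}p\,f(p)\le28\kappa^{2/3}f(p).$$

For the converse we may assume $\kappa\ge3$. Let $r$ be the largest power of two with $r^{3/2}\le\kappa$. Lemma 3, with $q=2$ and $g=r^2$, gives regret $\Omega(r)$ on $Q=\{1,r^{-3/2}\}$. ∎

Finally, the growth of the regret is due to asymmetry. We use the following result (Goel and Post 2010, Theorem 4.4). Consider an undirected network in which every node other than a given root sends one unit of flow to the root. The $\varphi$-cost of a spanning tree is $\sum_e d(e)\varphi(x_e)$, where $x_e$ is the flow on the edge $e$. Then one tree has $\varphi$-cost at most 16.95 times the minimum, simultaneously for all concave nondecreasing $\varphi$ with $\varphi(0)=0$.

The link between random customers and concave costs is due to Karger and Minkoff (2000). The sampling estimate below follows Shmoys and Talwar (2008).

**Theorem 4.** *Let $d$ be symmetric and satisfy the triangle inequality. Let $\tau_k$ be the mean length of a shortest tour through a uniformly random $k$-element set. Some tour $t$ has $\ell_k(t)\le85\tau_k$ for all $k$. In particular, its regret is at most 85 under every node-invariant law.*

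**Proof.** Choose a root $o$ minimizing $\sum_xd(o,x)$, and let $t$ be a depth-first order of the Goel–Post tree. Fix $k\ge2$, let $S$ be a uniformly random $k$-element set, and put $\varphi(x)=\min\{1,kx/n\}$.

The length $L_t(S)$ is at most twice that of the subtree joining $S$ to $o$. An edge $e$ belongs to this subtree with probability at most $\varphi(x_e)$. Hence $\ell_k(t)$ is at most $33.9$ times the minimum $\varphi$-cost.

To bound that minimum, take a minimum spanning tree of $S\cup\{o\}$ and join every other node to its nearest node in $S$. The expected $\varphi$-cost is at most

$$\tau_k+E[d(o,S)]+\frac kn\sum_xE[d(x,S)].$$

By the choice of $o$, the second term is at most $n^{-2}\sum_{x,y}d(x,y)\le\tau_2/2\le\tau_k/2$.

For the third term, $E[d(x,S)]\le E[d(x,S\setminus\{x\})\mid x\in S]$, because the nearest of $k$ random other nodes is on average no farther than the nearest of $k-1$. So this term is at most

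$$E\Big[\sum_{x\in S}d(x,S\setminus\{x\})\Big]\le\tau_k.$$

The result follows from $33.9\times2.5<85$. ∎

## 5. Conclusion

With symmetric metric distances, one tour serves every node-invariant law within a constant factor. With directed distances, ignorance of the level of demand can cost a factor of order $(n/\log n)^{2/5}$, and never needs to cost more. The worst case already occurs on graphs with three arc lengths, and two candidate probabilities are enough to force a polynomial loss.

Several questions remain. The constant 85 is presumably far from the truth, and the best value is unknown even in the plane. Our construction starts from optimal PTSP tours, and we have not shown that its bound can be attained in polynomial time. It would also be natural to study several classes of customers, each with its own unknown probability.

## Appendix

### Proof of Lemma 7

The interval $[\log q',\log w]$ contains $J=\log(w/q')+1\ge q/4$ integers. Put $\beta=J/(2q-2)$. Call such an integer $\xi$ *admissible* if $|\xi-\log y|\ge\beta-1$ for every $y\in Y$.

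If $\beta\le1$, all $J$ integers are admissible. If $\beta>1$, each $y$ excludes at most $2\beta-1$ integers, so at least

$$J-(q-1)(2\beta-1)=q-1$$

remain. In both cases there are at least $q/4$ admissible integers. Since $q'<2q$, we can list admissible integers $\xi_1,\dots,\xi_{q'}$ with none used more than eight times. Put $\alpha_j=2^{\xi_j}$.

For $y\in Y$, summing a geometric series on each side of $\log y$ gives

$$\sum_j\min\{\alpha_j/y,\ y/\alpha_j\}=\sum_j2^{-|\xi_j-\log y|}\le8\cdot4\cdot2^{1-\beta}\le64\,(q'/w)^{1/(2q-2)}.$$

Finally, $q'\le4^{q-1}$, so $(q')^{1/(2q-2)}\le2$. ∎

## References

Blauth, J., M. Neuwohner, L. Puhlmann and J. Vygen. 2023. Improved Guarantees for the A Priori TSP. *Proc. ISAAC*, LIPIcs **283**, Article 14.

Christalla, M., L. Puhlmann and V. Traub. 2025. Approximating Asymmetric A Priori TSP beyond the Adaptivity Gap. arXiv:2510.17595.

Goel, A., and I. Post. 2010. One Tree Suffices: A Simultaneous O(1)-Approximation for Single-Sink Buy-at-Bulk. arXiv:1004.2291.

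Gorodezky, I., R. Kleinberg, D. Shmoys and G. Spencer. 2010. Improved Lower Bounds for the Universal and A Priori TSP. *Proc. APPROX*, LNCS **6302**, 178–191.

Jaillet, P. 1988. A Priori Solution of a Traveling Salesman Problem in Which a Random Subset of the Customers Are Visited. *Opns. Res.* **36**, 929–936.

Kaas, R., and J. Buhrman. 1980. Mean, Median and Mode in Binomial Distributions. *Statist. Neerlandica* **34**, 13–18.

Karger, D., and M. Minkoff. 2000. Building Steiner Trees with Incomplete Global Knowledge. *Proc. 41st IEEE FOCS*, 613–623.

Schalekamp, F., and D. Shmoys. 2008. Algorithms for the Universal and A Priori TSP. *Opns. Res. Lett.* **36**, 1–3.

Shmoys, D., and K. Talwar. 2008. A Constant Approximation Algorithm for the A Priori Traveling Salesman Problem. *Proc. IPCO*, LNCS **5035**, 331–343.
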